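# A short proof of convergence of restarted Krylov subspace methods for Stieltjes functions of matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frommer, Güttel, and Schweitzer proved that the restarted Arnoldi method for $f(A)b$ converges for every restart length, with an explicit error bound, when $f$ is a Stieltjes function and $A$ is Hermitian positive definite. We give a short, self-contained proof of their theorem with the same rate and the same constant. Each restart multiplies the measure of the error function by a scalar factor. We write this factor as a quotient of two inner products and bound it by the Cauchy–Schwarz inequality. The proof needs no Ritz values, no interpolation error formula, and no results on the conjugate gradient method. Under the same assumptions it also gives a Euclidean error bound with an improved constant, and a relative error bound with constant one in the norm induced by $f(A)^{-1}$. We also derive the companion theorem for the restarted harmonic Arnoldi method and positive real $A$. All results assume exact arithmetic.

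**Key words.** matrix functions, Krylov subspace methods, restarted Arnoldi method, Stieltjes functions, Chebyshev polynomials

**AMS subject classifications.** 65F60, 65F10

## 1. Introduction

Let $A\in\mathbb C^{n\times n}$ and $0\ne b\in\mathbb C^n$. Started from a unit vector $v$, the Arnoldi process produces in $m$ steps a decomposition

$$AV=VH+h\,w\,\hat e_m^T,\qquad V\hat e_1=v. \tag{1.1}$$

Here the columns of $V$ are an orthonormal basis of the Krylov subspace $\mathcal K_m(A,v)$, the matrix $H=V^HAV$ is upper Hessenberg, $h\ge0$, and $w$ is a unit vector orthogonal to $\mathcal K_m(A,v)$. The $\hat e_i$ are the canonical unit vectors. With $v=b/\|b\|_2$, the Arnoldi approximation to $f(A)b$ is $\|b\|_2Vf(H)\hat e_1$. A restarted method [5, 9] writes the error of this approximation as a new function of $A$ applied to $w$, and repeats the procedure.

We consider Stieltjes functions

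$$f(z)=\int_0^\infty\frac{d\mu(t)}{z+t},\qquad \int_0^\infty\frac{d\mu(t)}{1+t}<\infty, \tag{1.2}$$

where $\mu$ is a nonzero positive measure on $[0,\infty)$. Examples are $z^{-1/2}$ and $\log(1+z)/z$. Throughout, $t_0\geq 0$ is the left endpoint of the support of $\mu$, and $\|x\|_M=\sqrt{x^HMx}$ for Hermitian positive definite $M$. A small example shows the idea of our proof.

**Example 1.1.** Take $A=\operatorname{diag}(1,9)$, $b=(3,1)^T/\sqrt{10}$, $f(z)=z^{-1}$, and $m=1$. Then $H=9/5$ and $w=(-1,3)^T/\sqrt{10}$, and the error after one cycle is

$$A^{-1}b-\tfrac59\,b=-\tfrac43\,A^{-1}w .$$

The new function $-\frac43z^{-1}$ is larger in modulus than $f$, so it must be estimated together with the new vector. The two are linked by

$$-\frac43=\frac{w^HA^{-1}b}{w^HA^{-1}w}.$$

Thus the factor is the coefficient of an orthogonal projection onto $w$ in the inner product defined by $A^{-1}$.

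For Hermitian positive definite $A$, convergence with restart length $m=1$ was proved in [1]. The result for arbitrary $m$ is the main theorem of Frommer, Güttel, and Schweitzer [8, Theorem 4.3]. Their proof imports from [9] a formula for the error in terms of the Ritz values of all cycles. It matches this formula with a second one for the residuals of the restarted full orthogonalization method on shifted systems. It then identifies that method with restarted conjugate gradients (CG), invokes the CG convergence theorem for every shift, and integrates. The analysis of [8] has since been extended to block methods [10] and sketched methods [11], but we know of no other proof of the theorem. The near-optimality results of Schweitzer [15] and of Chen and Persson [2] concern the unrestarted method.

We keep from [8] the strategy of estimating under the integral sign, as well as the elementary inequalities that produce the final constant. Everything between (1.1) and that last step is replaced by a rearrangement of (1.1) and one inner product with $w$, as in Example 1.1. The restart factor never has to be evaluated, and no auxiliary iteration has to be introduced and identified. Beyond (1.1), we use only basic linear algebra and the elementary properties of Chebyshev polynomials.

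The paper is organized as follows. Section 2 describes the restarted method, and section 3 estimates a single cycle. Section 4 proves the theorem and two further bounds. Section 5, on which the earlier sections do not depend, treats the harmonic method for positive real matrices.

## 2. The restarted Arnoldi method for $f(A)b$

Suppose that neither $A$ nor $H$ has an eigenvalue in $(-\infty,0]$. This holds in every cycle if $A$ is Hermitian positive definite. For $t\ge0$ put $R_t=(A+tI)^{-1}$. Add $tV$ to both sides of (1.1), and multiply by $R_t$ from the left and by $(H+tI)^{-1}\hat e_1$ from the right. This gives the standard identity (cf. [6, 12, 16])

$$R_tv=V(H+tI)^{-1}\hat e_1+\varphi(t)\,R_tw,\qquad \varphi(t)=-h\,\hat e_m^T(H+tI)^{-1}\hat e_1 . \tag{2.1}$$

The restarted method begins with $v^{(0)}=b/\|b\|_2$ and $f_m^{(0)}=0$. Cycle $k$ computes (1.1) for $v=v^{(k-1)}$, obtaining $V^{(k)}$, $H^{(k)}$, $\varphi^{(k)}$, and the next starting vector $v^{(k)}=w$. It then sets

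$$f_m^{(k)}=f_m^{(k-1)}+V^{(k)}e^{(k-1)}\big(H^{(k)}\big)\hat e_1, \tag{2.2}$$

where the error functions are¹

$$e^{(k)}(z)=\int_0^\infty\frac{\psi_k(t)}{z+t}\,d\mu(t),\qquad \psi_k=\|b\|_2\,\varphi^{(1)}\cdots\varphi^{(k)},\qquad \psi_0=\|b\|_2 .$$

These integrals exist because each $\varphi^{(j)}$ is bounded on $[0,\infty)$.

Multiplying (2.1) for cycle $k$ by $\psi_{k-1}(t)$ and integrating yields

$$e^{(k-1)}(A)v^{(k-1)}=f_m^{(k)}-f_m^{(k-1)}+e^{(k)}(A)v^{(k)}.$$

Since $e^{(0)}(A)v^{(0)}=f(A)b$, summing over the cycles gives

$$f(A)b-f_m^{(k)}=\int_0^\infty\psi_k(t)\,R_tv^{(k)}\,d\mu(t). \tag{2.3}$$

If the Arnoldi process breaks down in some cycle, then (1.1) holds with $h=0$ and possibly a smaller $m$. In that case $\varphi=0$, the method stops at the exact result, and all bounds below hold trivially from that cycle on. We therefore assume that no breakdown occurs. In particular, $A$ is not a multiple of the identity.

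¹ These are the error functions of [8, 9]. Indeed, Cramer's rule gives $\varphi(t)=(-1)^m\gamma/\det(H+tI)$, where $\gamma$ is $h$ times the product of the subdiagonal entries of $H$. The sign is misprinted as $(-1)^{m+1}$ in [8, (2.1)], as the case $m=1$ shows. Sections 3 and 4 do not use this formula.

## 3. An estimate for one restart cycle

Let $A$ be Hermitian positive definite with extreme eigenvalues $\lambda_{\min}<\lambda_{\max}$. Let $T_m$ be the Chebyshev polynomial of degree $m$, and put

$$T(z)=T_m\!\left(\frac{\lambda_{\max}+\lambda_{\min}-2z}{\lambda_{\max}-\lambda_{\min}}\right),\qquad \alpha_m(t)=\frac1{T(-t)}\quad(t\ge0). \tag{3.1}$$

Then $|T|\le1$ on $[\lambda_{\min},\lambda_{\max}]$. Since $T_m$ increases from $1$ on $[1,\infty)$, the function $\alpha_m$ is decreasing and $0<\alpha_m<1$. By $T_m(\cosh s)=\cosh(ms)$, it is the convergence factor of [8, (4.1)],

$$\alpha_m(t)=\frac1{\cosh(m\ln c(t))},\qquad c(t)=\frac{\sqrt{\kappa(t)}-1}{\sqrt{\kappa(t)}+1},\qquad \kappa(t)=\frac{\lambda_{\max}+t}{\lambda_{\min}+t}.$$

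In the trivial case $\lambda_{\min}=\lambda_{\max}$ one sets $\alpha_m=0$.

**Lemma 3.1.** *Let $A$ be Hermitian positive definite, and let $v$, $w$, and $\varphi$ be as in (1.1) and (2.1). Then for all $t\ge0$,*

$$|\varphi(t)|\,\|w\|_{R_t}\le\alpha_m(t)\,\|v\|_{R_t}.$$

*Proof.* The polynomial $1-\alpha_m(t)T(z)$ vanishes at $z=-t$, so its quotient by $z+t$ is a polynomial of degree $m-1$. Hence $R_tv-\alpha_m(t)R_tT(A)v$ lies in $\mathcal K_m(A,v)$. By (2.1), so does $R_tv-\varphi(t)R_tw$. Since $w$ is orthogonal to this space,

$$\varphi(t)\,w^HR_tw=w^HR_tv=\alpha_m(t)\,w^HR_tT(A)v .$$

The Cauchy–Schwarz inequality now gives $|\varphi(t)|\,\|w\|_{R_t}\le\alpha_m(t)\|T(A)v\|_{R_t}$. Finally, $\|T(A)v\|_{R_t}\le\|v\|_{R_t}$, because $T(A)$ commutes with $R_t$ and $\|T(A)\|_2\le1$. ∎

The inequality of the lemma is equivalent to the classical CG bound [14] for $A+tI$, and we do not claim it as new. The point is that it can be proved directly for the factor that appears in (2.3). Subtracting a polynomial that the inner product does not see is a familiar device. It underlies the decay bounds of Demko, Moss, and Smith [3], and it is combined with the Cauchy–Schwarz inequality in [2].

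## 4. Convergence of restarted Arnoldi for Hermitian positive definite matrices

We can now prove the main theorem.

**Theorem 4.1** (Theorem 4.3 in [8])**.** *Let $A$ be Hermitian positive definite, let $f$ be a Stieltjes function (1.2), and let $t_0$ be the left endpoint of the support of $\mu$. For all $m,k\ge1$, the approximation $f_m^{(k)}$ from $k$ Arnoldi cycles of length $m$ satisfies*

$$\|f(A)b-f_m^{(k)}\|_A\le C\,\alpha_m(t_0)^k,\qquad C=\|b\|_2\sqrt{\lambda_{\max}}\;f\big(\sqrt{\lambda_{\min}\lambda_{\max}}\big),$$

*where $0\le\alpha_m(t_0)<1$. Hence the method converges for every restart length.*

*Proof.* Let $t\ge t_0$. Applying Lemma 3.1 to each of the $k$ cycles gives

$$|\psi_k(t)|\,\|v^{(k)}\|_{R_t}\le\alpha_m(t_0)^k\,\|b\|_{R_t}\le\frac{\alpha_m(t_0)^k\,\|b\|_2}{\sqrt{\lambda_{\min}+t}} . \tag{4.1}$$

The largest eigenvalue of $AR_t$ is $\lambda_{\max}/(\lambda_{\max}+t)$, so $\|R_tx\|_A^2\le\frac{\lambda_{\max}}{\lambda_{\max}+t}\|x\|_{R_t}^2$ for every $x$. Taking norms in (2.3) therefore yields

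$$\|f(A)b-f_m^{(k)}\|_A\le\alpha_m(t_0)^k\,\|b\|_2\sqrt{\lambda_{\max}}\int_0^\infty\frac{d\mu(t)}{\sqrt{(\lambda_{\min}+t)(\lambda_{\max}+t)}} .$$

Since $(\lambda_{\min}+t)(\lambda_{\max}+t)\ge(\sqrt{\lambda_{\min}\lambda_{\max}}+t)^2$, the integral is at most $f(\sqrt{\lambda_{\min}\lambda_{\max}})$. ∎

The $A$-norm entered only after (4.1), and other norms can be handled just as quickly.

**Corollary 4.2.** *Under the assumptions of Theorem 4.1,*

$$\|f(A)b-f_m^{(k)}\|_2\le\alpha_m(t_0)^k\,f(\lambda_{\min})\,\|b\|_2 \tag{4.2}$$

*and*

$$\|f(A)b-f_m^{(k)}\|_{f(A)^{-1}}\le\alpha_m(t_0)^k\,\|f(A)b\|_{f(A)^{-1}}. \tag{4.3}$$

*Proof.* For (4.2), use $\|R_tx\|_2\le\|x\|_{R_t}/\sqrt{\lambda_{\min}+t}$ and (4.1) in (2.3).

For (4.3), note that $F=f(A)=\int_0^\infty R_t\,d\mu(t)$ is positive definite, and write the error as $Fu$. By (2.3), (4.1), and the Cauchy–Schwarz inequality, first in $\mathbb C^n$ and then in $L^2(\mu)$,

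$$\|u\|_F^2=\int_0^\infty\psi_k(t)\,u^HR_tv^{(k)}\,d\mu(t)\le\alpha_m(t_0)^k\int_0^\infty\|u\|_{R_t}\|b\|_{R_t}\,d\mu(t)\le\alpha_m(t_0)^k\,\|u\|_F\|b\|_F .$$

The claim follows because $\|x\|_F=\|Fx\|_{F^{-1}}$ for every $x$. ∎

The Euclidean bound in [8, (4.8)] has $\sqrt{\kappa(0)}\,f(\sqrt{\lambda_{\min}\lambda_{\max}})$ in place of $f(\lambda_{\min})$. Since $zf(z)$ is nondecreasing, the constant in (4.2) is never larger. For $f(z)=z^{-1/2}$ it is smaller by the factor $\kappa(0)^{1/4}$. For $f(z)=z^{-1}$ and $k=1$, inequality (4.3) is the classical energy norm bound for CG. It extends that bound to all Stieltjes functions with no additional constant.

## 5. Convergence of restarted harmonic Arnoldi for positive real matrices

The second convergence theorem of [8] concerns positive real $A$, that is, $\operatorname{Re}(x^HAx)>0$ for all $x\ne0$. The estimates in this section are those of [8], which builds on [4, 7]. The only saving is that (2.1) replaces the interpolation and residual polynomial arguments of [8, Lemma 6.2]. Define the positive numbers

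$$\rho=\min_{\|x\|_2=1}\operatorname{Re}(x^HA^{-1}x),\quad \delta=\min_{\|x\|_2=1}|x^HAx|,\quad \delta'=\min_{\|x\|_2=1}|x^HA^{-1}x|,\quad \nu=\|A\|_2^2 .$$

The matrix $H$ in (1.1) is positive real, and hence nonsingular. Put

$$g=h^2H^{-H}\hat e_m,\qquad \widetilde H=H+g\hat e_m^T,\qquad \tilde h\,\tilde w=hw-Vg,$$

with $\tilde h>0$ and $\|\tilde w\|_2=1$. Since $(AV)^H(hw-Vg)=h^2\hat e_m-H^Hg=0$, we have

$$AV=V\widetilde H+\tilde h\,\tilde w\,\hat e_m^T,\qquad \tilde w\perp A\mathcal K_m(A,v). \tag{5.1}$$

It follows that $(AV)^H(AV-\vartheta V)=H^H(\widetilde H-\vartheta I)$. The eigenvalues of $\widetilde H$ are therefore the harmonic Ritz values [13], that is, the numbers $\vartheta$ such that $Ax-\vartheta x\perp A\mathcal K_m(A,v)$ for some nonzero $x\in\mathcal K_m(A,v)$.² For such a pair, $\|Ax\|_2^2=\vartheta\,(Ax)^HA^{-1}(Ax)$, and so

$$\vartheta\ne0,\qquad \operatorname{Re}(1/\vartheta)\ge\rho . \tag{5.2}$$

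The restarted harmonic Arnoldi method is (2.2) with the decomposition (5.1) in place of (1.1). We mark its quantities with a tilde. Section 2 did not use the orthogonality of $w$, and by (5.2) the matrix $\widetilde H$ has no eigenvalue in $(-\infty,0]$. Hence (2.1) and (2.3) remain valid.

² The vector $g$ is misprinted as $hH^{-1}\hat e_m$ in [8, Lemma 6.2(i)]. The method is defined there through the harmonic Ritz values, as it is here.

**Lemma 5.1.** *Let $A$ be positive real. Then for all $t\ge0$,*

$$|\tilde\varphi(t)|\le(1+\rho t)^{-m}|\tilde\varphi(0)|\qquad\text{and}\qquad|\tilde\varphi(0)|\le(1-\delta\delta')^{m/2}.$$

*Proof.* Since $\widetilde H$ is upper Hessenberg, Cramer's rule shows that $\tilde\varphi(t)\det(\widetilde H+tI)$ does not depend on $t$. Thus $\tilde\varphi(t)=\tilde\varphi(0)\prod_{i=1}^m(1+t/\vartheta_i)^{-1}$, where the $\vartheta_i$ are the eigenvalues of $\widetilde H$. The first inequality follows from (5.2).

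By (2.1) at $t=0$, we have $v-\tilde\varphi(0)\tilde w\in A\mathcal K_m(A,v)$. By (5.1), $\tilde\varphi(0)\tilde w$ is then the shortest vector in $v+A\mathcal K_m(A,v)$, that is, the GMRES residual. In particular,

$$|\tilde\varphi(0)|\le\|(I-\omega_mA)\cdots(I-\omega_1A)v\|_2\qquad\text{for all }\omega_1,\dots,\omega_m\in\mathbb C.$$

For every $x\ne0$,

$$\min_{\omega\in\mathbb C}\|x-\omega Ax\|_2^2=\left(1-\frac{|x^HAx|}{\|x\|_2^2}\cdot\frac{|(Ax)^HA^{-1}(Ax)|}{\|Ax\|_2^2}\right)\|x\|_2^2\le(1-\delta\delta')\|x\|_2^2 .$$

Choosing the $\omega_i$ one after the other proves the second inequality. ∎

**Theorem 5.2** (Theorem 6.5 in [8])**.** *Let $A$ be positive real, let $f$ be a Stieltjes function (1.2), and let $t_0$ be the left endpoint of the support of $\mu$. Let $r_m^{(k)}$ be the residual after $k$ GMRES cycles of length $m$ for $Ax=b$ with initial guess zero. Put*

$$\tilde\alpha_m(t)=\left(\frac{\sqrt{1-\delta\delta'}}{1+\rho t}\right)^m,\qquad s(t)=\sqrt{1+2\rho t+t^2/\nu}.$$

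*Then for all $m,k\ge1$, the restarted harmonic Arnoldi approximation satisfies*

$$\begin{aligned}
\|f(A)b-\tilde f_m^{(k)}\|_{A^HA}&\le\|r_m^{(k)}\|_2\int_0^\infty\frac{(1+\rho t)^{-mk}}{s(t)}\,d\mu(t)\\
&\le\|b\|_2\int_0^\infty\frac{\tilde\alpha_m(t)^k}{s(t)}\,d\mu(t)\\
&\le\|b\|_2\sqrt\nu\,f(\rho\nu)\,\tilde\alpha_m(t_0)^k,
\end{aligned}$$

*where $0\le\tilde\alpha_m(t_0)<1$. Hence the method converges for every restart length.*

*Proof.* For every $y$ we have $\rho\|Ay\|_2^2\le\operatorname{Re}(y^HAy)\le\|y\|_2\|Ay\|_2$. This gives $\rho^2\nu\le1$, and also

$$\|(A+tI)y\|_2^2=\|Ay\|_2^2+2t\operatorname{Re}(y^HAy)+t^2\|y\|_2^2\ge s(t)^2\|Ay\|_2^2 .$$

Thus $\|AR_t\|_2\le1/s(t)$, and (2.3) yields

$$\|f(A)b-\tilde f_m^{(k)}\|_{A^HA}\le\int_0^\infty\frac{|\tilde\psi_k(t)|}{s(t)}\,d\mu(t).$$

The proof of Lemma 5.1, applied cycle by cycle, shows that $r_m^{(k)}=\tilde\psi_k(0)\tilde v^{(k)}$. The first two inequalities of the theorem now follow from the two inequalities of that lemma. The third holds because $\tilde\alpha_m$ is nonincreasing and because $\rho^2\nu\le1$ implies $s(t)\ge(t+\rho\nu)/\sqrt\nu$. ∎
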